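\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Convergence rate of random scan Coordinate Ascent\\ Variational Inference from Pr\'ekopa's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lavenant and Zanella proved that random scan Coordinate Ascent Variational Inference converges geometrically for block-smooth, strongly log-concave targets, and at rate $1/n$ for block-smooth, log-concave ones. Their proof and its later shortening both rest on Brenier's theorem and on McCann's displacement convexity of the entropy. We give a short proof of both rates, with the same constants, which needs neither. Its tools are Jensen's inequality, the law of large numbers, and Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. The last one applies because the configurations of points which are optimally matched to a given sample form a convex set.
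\end{abstract}

\noindent\textbf{Keywords.} Mean-field approximation, randomized coordinate descent, log-concavity, Pr\'ekopa's theorem, optimal matching.

\section{Introduction}

Fix closed convex sets $\sX_k\subseteq\R^{d_k}$, $k=1,\dots,K$, and a probability density $\pi=e^{-U}$ on their product $\sX$, with $U:\sX\to\R$. Write $\sP^{\otimes K}(\sX)$ for the set of product distributions $q=q_1\otimes\dots\otimes q_K$ on $\sX$. Mean-field variational inference \cite{BKM17} replaces $\pi$ by a minimizer $q^*$ of
\[
F(q)=\KL(q\|\pi)=\int\log\frac{dq}{d\pi}\,dq,\qquad q\in\sP^{\otimes K}(\sX).
\]
We use the subscript $-k$ for all blocks but the $k$-th, and $(z,x_{-k})$ for the point $x$ with its $k$-th block set to $z$. If $q_{-k}$ is frozen, the best choice of the remaining factor is
\begin{equation}\label{eq:update}
\hat q_k=\frac{e^{-V_k}}{Z_k},\qquad V_k(z)=\int U(z,x_{-k})\,q_{-k}(dx_{-k}),\qquad Z_k=\int_{\sX_k}e^{-V_k}.
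\end{equation}
Coordinate Ascent Variational Inference (CAVI) repeats this update. Its random scan version, Algorithm~\ref{alg}, draws the block at random.

\begin{algorithm}[htbp]
\caption{(RS-CAVI)}\label{alg}
\begin{algorithmic}
\State Start from $q^{(0)}\in\sP^{\otimes K}(\sX)$ with $F(q^{(0)})<\infty$
\For{$n=0,1,2,\dots$}
\State Draw $k$ uniformly in $\{1,\dots,K\}$, independently of the past
\State Compute $\hat q_k$ from $q=q^{(n)}$ by \eqref{eq:update}, and let $q^{(n+1)}=(\hat q_k,q^{(n)}_{-k})$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence analysis of CAVI}
Arnese and Lacker \cite{AL26} obtained rates for the cyclic scan from the fact that $F$ is convex along Wasserstein geodesics when $U$ is convex. Lavenant and Zanella \cite{LZ24} then proved faster rates for Algorithm~\ref{alg}, restated here as Theorem~\ref{thm:main}, by carrying the Euclidean analysis of \cite{RT14} to that geometry. The shortest argument we know of is due to Power \cite[Sections 5.1 and 5.3]{P26}. It covers the strongly convex case, also for non-uniform scans, and adapts a pointwise inequality from the work of Ascolani, Lavenant and Zanella on the Gibbs sampler \cite[Lemma 5.1]{ALZ24}. Both \cite{LZ24} and \cite{P26} compare $\hat q_k$ with a distribution obtained by pushing $q_k$ towards $q_k^*$. They need Brenier's theorem \cite{B91} to build this distribution, and McCann's theorem \cite{M97} to bound its entropy.

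Our proof builds no such distribution. We draw $N$ points from $q_k$ and integrate a Gaussian function, with variance proportional to $\tau$, over the configurations optimally matched to these points. The domain is convex, so the integral is log-concave in $\tau$ by Pr\'ekopa's theorem. At $\tau=1$ it is controlled by $Z_k$, for small $\tau$ by the entropy of $q_k$, and for large $\tau$ by the entropy of $q_k^*$. Comparing these three values bounds from below the progress made by one update.

\paragraph{Related works}
Convergence of CAVI under weak interaction conditions, instead of log-concavity, is studied in \cite{BPY25,CCP26}. Several ideas in our argument have earlier sources. Transport and entropy inequalities were derived from the Pr\'ekopa--Leindler inequality by Maurey \cite{M91} and by Bobkov and Ledoux \cite{BL00}. Gozlan \cite{G09} reached the Wasserstein distance through large independent samples, and Berman \cite{B13} studied Gibbs measures built from matchings. Comparing two quadratic models with different curvatures is a standard device in composite optimization, see \cite{KNS16}. The weights we use in the convex case are those of the Frank--Wolfe method \cite{J13}.

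\bigskip
\noindent Section~\ref{sec:main} states the theorem and compares the proofs. Section~\ref{sec:background} collects standard facts, and Section~\ref{sec:proof} contains the argument.

\section{Main results}\label{sec:main}

We work under the hypothesis of \cite{LZ24}. Given $L_1,\dots,L_K>0$, let $\|x\|_L^2=\sum_kL_k\|x_k\|^2$, and let $\nabla_k$ be the gradient in the $k$-th block.

\begin{asmp}\label{ass}
For each $k$, the gradient $\nabla_kU$ exists and is $L_k$-Lipschitz in $x_k$ for every fixed $x_{-k}$. Moreover $U-\frac{\lambda^*}{2}\|\cdot\|_L^2$ is convex for some $\lambda^*\ge0$. (This forces $\lambda^*\le1$.)
\end{asmp}

For distributions with finite second moments, $W_2^2(\mu,\nu)$ is the infimum of $\E\|Y-X\|^2$ over all couplings $X\sim\mu$, $Y\sim\nu$, and $W_{2,L}^2(q,p)=\sum_kL_kW_2^2(q_k,p_k)$. We use nothing about these distances beyond their definition. Expectation over the scan is written $\mathbb E$, and expectation over auxiliary variables is written $\E$.

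\begin{theorem}[Lavenant and Zanella \cite{LZ24}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $q^*$ minimizes $F$ on $\sP^{\otimes K}(\sX)$. The iterates of Algorithm~\ref{alg} satisfy the following for all $n\ge0$.
\begin{enumerate}
\item[(a)] If $\lambda^*>0$, then
\[
\mathbb E[F(q^{(n)})]-F(q^*)\le\Big(1-\frac{\lambda^*}{K}\Big)^n\big(F(q^{(0)})-F(q^*)\big).
\]
\item[(b)] If $\lambda^*=0$ and $q^{(0)}$ has finite second moments, then
\[
\mathbb E[F(q^{(n)})]-F(q^*)\le\frac{2KR^2}{n+2K},
\]
where $R^2=\max\big\{F(q^{(0)})-F(q^*),\ \sup_m\mathbb E[W_{2,L}^2(q^{(m)},q^*)]\big\}$ is finite.
\end{enumerate}
\end{theorem}

\begin{remark}[The constant $R$]
In \cite{LZ24}, $R$ bounds the distances $W_{2,L}(q^{(m)},q^*)$ themselves. We only ask for a bound in mean square, so our constant is no larger. The moment condition in (b) is implicit there, since $W_{2,L}(q^{(0)},q^*)$ is infinite without it.
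\end{remark}

\begin{remark}[Comparison with earlier proofs]
The simplification lies in what the theorem is made to depend on. The usual route to displacement convexity goes through the existence of optimal maps, their differentiability almost everywhere, and a change of variables formula for non-smooth maps \cite[Chapters 5, 6 and 9]{AGS08}. If all of this is granted, the proof of (a) in \cite{P26} is shorter on the page than ours. Here all of it is replaced by the matching estimate \eqref{eq:matching} and Lemma~\ref{lm:factor}, which are proved below in about a page. They rely on Pr\'ekopa's theorem, which follows from a one-dimensional inequality by induction on the dimension \cite[Lecture 5]{B97}. We also do without the Moreau--Yosida regularization, the Talagrand-type inequality and the reverse moment inequality used in \cite{LZ24}.
\end{remark}

\begin{remark}[The theorem contains a case of Pr\'ekopa's]
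Let $e^{-\phi}$ be a centered probability density on $\R^{d_1}$, with $\nabla\phi$ Lipschitz and $\phi-\frac\alpha2\|\cdot\|^2$ convex, $\alpha>0$. For $\|w\|^2<\alpha$, part (a) applies to $U(x)=\phi(x_1)-x_2\,w^\top x_1+x_2^2/2+\mathrm{const}$ on $\R^{d_1}\times\R$. The algorithm leaves $e^{-\phi}\otimes\mathcal N(0,1)$ fixed, so this distribution minimizes $F$. Comparing it with the best product whose second factor is $\mathcal N(m,1)$ gives $\log\int e^{m\,w^\top z-\phi(z)}dz\le m^2/2$ for all $m\in\R$. Hence $e^{-\phi}$ has covariance at most $\alpha^{-1}\mathrm{Id}$. This bound of Brascamp and Lieb \cite{BL76} is the differential form of Pr\'ekopa's theorem for convolutions with a Gaussian. So every proof of Theorem~\ref{thm:main} needs some input of this kind.
\end{remark}

\section{Background results and notation}\label{sec:background}

We identify a distribution with its density. We write $H(\rho)=\int\rho\log\rho$, and say that $\rho$ has finite entropy if this integral converges absolutely. The boundary of a convex set is Lebesgue negligible, so from now on each $\sX_k$ is replaced by its interior.

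\paragraph{Convexity and smoothness}
Assumption~\ref{ass} gives, for $x,y\in\sX$,
\begin{gather}
\nabla U(x)^\top(y-x)\le U(y)-U(x)-\frac{\lambda^*}{2}\|y-x\|_L^2,\label{eq:convex}\\
\big|U(y_k,x_{-k})-U(x)-\nabla_kU(x)^\top(y_k-x_k)\big|\le\frac{L_k}{2}\|y_k-x_k\|^2.\label{eq:smooth}
\end{gather}
As for any log-concave density, $U(x)\ge a\|x\|+b$ for some $a>0$ and $b\in\R$ \cite[Lemma 2.2.1]{BGVV14}. If $\lambda^*>0$, then by \eqref{eq:convex} such a bound also holds with $\|x\|^2$ in place of $\|x\|$.

\paragraph{Two integral inequalities}
\emph{Pr\'ekopa's theorem} \cite{P73} states that if $G:\R\times\R^m\to[0,\infty)$ is log-concave, then so is $\tau\mapsto\int G(\tau,y)\,dy$. We also use Jensen's inequality in the form
\begin{equation}\label{eq:jensen}
-\log\int e^{-g(y)}\,dy\le H(\rho)+\int g\,d\rho,
\end{equation}
valid when $\rho$ has finite entropy and $g\in L^1(\rho)$.

\paragraph{The update of one factor}
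We check that the usual formulas for CAVI make sense for every $q\in\sP^{\otimes K}(\sX)$ with $F(q)<\infty$. Jensen's inequality gives $\int g\,dq\le F(q)+\log\int e^g\,d\pi$ for $g\ge0$. By the lower bounds on $U$, it follows that $q$ has finite first moments, and finite second moments if $\lambda^*>0$. Each term of $\log(q/\pi)=U+\sum_k\log q_k$ has a $q$-integrable negative part, because $U\ge b$ and $-q_k(z)\log q_k(z)\le\|z\|q_k(z)+e^{-\|z\|}$. Therefore
\begin{equation}\label{eq:split}
F(q)=\int U\,dq+\sum_kH(q_k),\qquad\text{with all terms finite.}
\end{equation}

By Fubini's theorem, $U(z,\cdot)\in L^1(q_{-k})$ for $q_k$-almost every $z$, hence for $d_k+1$ affinely independent points $z$. By \eqref{eq:smooth}, $\nabla_kU(z,\cdot)$ is integrable at these points, and then $U(z,\cdot)$ and $\nabla_kU(z,\cdot)$ are integrable for every $z\in\sX_k$. Integrating \eqref{eq:smooth} shows that
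\begin{equation}\label{eq:gradV}
\nabla V_k(z)=\int\nabla_kU(z,x_{-k})\,q_{-k}(dx_{-k}),
\end{equation}
which is $L_k$-Lipschitz. Since $V_k(z)\ge a\|z\|+b$, the density $\hat q_k$ is well defined and $V_k\in L^1(\hat q_k)$. For $\rho=q_k$ and $\rho=\hat q_k$ we have $F(\rho,q_{-k})=\KL(\rho\|\hat q_k)-\log Z_k+H(q_{-k})$. So the progress made by an update is
\begin{equation}\label{eq:drop}
F(q)-F(\hat q_k,q_{-k})=\KL(q_k\|\hat q_k).
\end{equation}

\paragraph{Matching two samples}
For tuples of points $\bx=(x^1,\dots,x^N)$ and $\by=(y^1,\dots,y^N)$, let
\[
D(\bx,\by)=\min_\sigma\Big(\frac1N\sum_{i=1}^N\|y^{\sigma(i)}-x^i\|^2\Big)^{1/2},
\]
where $\sigma$ runs over permutations. This quantity satisfies the triangle inequality. If $\mu,\nu$ have finite second moments and $\bx\sim\mu^{\otimes N}$, $\by\sim\nu^{\otimes N}$ are independent, it is well known that
\begin{equation}\label{eq:matching}
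\limsup_{N\to\infty}\E[D(\bx,\by)^2]\le W_2^2(\mu,\nu).
\end{equation}
Here is a proof. Take i.i.d.\ pairs $(x^i,\tilde y^i)$ from any coupling of $\mu$ and $\nu$, independent of $\by$. Given $\eta>0$, choose a measurable map $\kappa$ with finitely many values and $\int\|\kappa(y)-y\|^2\nu(dy)\le\eta^2$. By the law of large numbers, all but $o(N)$ entries of $\kappa(\tilde\by)$ can be paired with equal entries of $\kappa(\by)$. So the bounded variable $D(\kappa(\tilde\by),\kappa(\by))$ tends to $0$ almost surely. The triangle inequality along $\bx,\tilde\by,\kappa(\tilde\by),\kappa(\by),\by$ then bounds the $L^2$ norm of $D(\bx,\by)$ by $(\E\|\tilde y^1-x^1\|^2)^{1/2}+2\eta+o(1)$, which gives \eqref{eq:matching}.

\section{Proof of the main result}\label{sec:proof}

In view of \eqref{eq:drop}, we need a lower bound on $\KL(q_k\|\hat q_k)$. The first lemma provides one, using only the smoothness of $V_k$.

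\begin{lemma}\label{lm:factor}
Let $e^{-V}$ be a probability density on an open convex set $\Omega\subseteq\R^m$, with $\nabla V$ $L$-Lipschitz, $L>0$. Let $\mu,\nu$ be distributions on $\Omega$ with finite entropy and finite second moments. For all $t\in(0,1]$ and $\delta>0$, there is a coupling $X\sim\mu$, $Y\sim\nu$ such that $\E\|Y-X\|^2\le W_2^2(\mu,\nu)+\delta$ and
\begin{equation}\label{eq:factor}
H(\mu)-H(\nu)\le\frac1t\,\KL(\mu\|e^{-V})+\E\Big[\nabla V(X)^\top(Y-X)+\frac{tL}{2}\|Y-X\|^2\Big]+\delta.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bx\in\Omega^N$ with distinct entries, and consider the convex set
\[
C=\Big\{\by\in\Omega^N:\ \sum_i(x^i)^\top y^i>\sum_i(x^i)^\top y^{\sigma(i)}\ \text{ for all permutations }\sigma\ne\mathrm{id}\Big\}.
\]
Every $\by\in\Omega^N$ outside finitely many hyperplanes has exactly one rearrangement $\bar\by$ in $C$. Expanding the squares shows that it is the rearrangement attaining $D(\bx,\by)$. For $\tau>0$, put
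\begin{gather*}
c_\tau(x,y)=\nabla V(x)^\top(y-x)+\frac{L}{2\tau}\|y-x\|^2,\\
\Phi(\tau)=-\frac1N\log\int_{\Omega^N}\exp\Big(-\sum_ic_\tau(x^i,\bar y^i)\Big)\,d\by.
\end{gather*}
This function has three properties.
\begin{enumerate}
\item[(i)] $\Phi$ is finite and convex. Indeed, by symmetry the integral equals $N!\int_C\exp(-\sum_ic_\tau(x^i,y^i))\,d\by$. As $C$ is convex and $\|y-x\|^2/\tau$ is jointly convex in $(\tau,y)$, Pr\'ekopa's theorem applies.
\item[(ii)] $\Phi(1)\ge-\frac1N\sum_iV(x^i)$. Indeed, smoothness gives $\sum_ic_1(x^i,\bar y^i)\ge\sum_iV(y^i)-\sum_iV(x^i)$, and $e^{-V}$ has integral one.
\item[(iii)] $\Phi(\tau)\le H(\rho)+\int\frac1N\sum_ic_\tau(x^i,\bar y^i)\,\rho^{\otimes N}(d\by)$ for $\rho\in\{\mu,\nu\}$. This is \eqref{eq:jensen} for $\rho^{\otimes N}$.
\end{enumerate}

Now draw $\bx\sim\mu^{\otimes N}$, $\by\sim\rho^{\otimes N}$ and a uniform index $I$ independently, and let $\gamma_\rho$ be the law of $(x^I,\bar y^I)$. A uniformly chosen entry of $\bar\by$ is a uniformly chosen entry of $\by$, so $\gamma_\rho$ is a coupling of $\mu$ and $\rho$. Its cost $\int\|y-x\|^2d\gamma_\rho$ equals $\E[D(\bx,\by)^2]$. By \eqref{eq:matching}, the cost of $\gamma_\nu$ is at most $W_2^2(\mu,\nu)+\delta$ for large $N$, and the cost of $\gamma_\mu$ is $\varepsilon^2$ for some $\varepsilon=\varepsilon_N>0$ tending to $0$. By the Cauchy--Schwarz inequality,
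\[
\int c_\varepsilon\,d\gamma_\mu\le A\varepsilon,\qquad\text{where }A=\|\nabla V\|_{L^2(\mu)}+L/2<\infty.
\]

Once $\varepsilon<1$, define $s\in(0,1]$ by $1=(1-s)\varepsilon+s/t$. Then (i) gives
\[
\Phi(1)\le(1-s)\,\Phi(\varepsilon)+s\,\Phi(1/t).
\]
Bound $\Phi(1)$ by (ii), $\Phi(\varepsilon)$ by (iii) with $\rho=\mu$, and $\Phi(1/t)$ by (iii) with $\rho=\nu$. Averaging over $\bx$ yields
\[
-\int V\,d\mu\le(1-s)H(\mu)+A\varepsilon+sH(\nu)+s\int c_{1/t}\,d\gamma_\nu.
\]
Since $\KL(\mu\|e^{-V})=H(\mu)+\int V\,d\mu$, this says that
\[
H(\mu)-H(\nu)\le\frac{\KL(\mu\|e^{-V})+A\varepsilon}{s}+\int c_{1/t}\,d\gamma_\nu.
\]
As $N\to\infty$ we have $\varepsilon\to0$ and $s\to t$. So $(X,Y)\sim\gamma_\nu$ has both required properties for large $N$.
\end{proof}

Inequality \eqref{eq:factor} is a weak form of displacement convexity: McCann's theorem would give it with $\delta=0$ for the optimal coupling. We now add these inequalities over the blocks and use the convexity of $U$.

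\begin{lemma}\label{lm:sum}
Under Assumption~\ref{ass}, let $q,p\in\sP^{\otimes K}(\sX)$ have finite second moments and $F(q),F(p)<\infty$. For every $t\in(0,1]$ with $t\ge\lambda^*$,
\[
F(q)-F(p)\le\frac1t\sum_{k=1}^K\KL(q_k\|\hat q_k)+\frac{t-\lambda^*}{2}\,W_{2,L}^2(q,p).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:factor} with $\mu=q_k$, $\nu=p_k$, $e^{-V}=\hat q_k$ and $L=L_k$. Take the resulting pairs $(X_k,Y_k)$ independent, so that $X\sim q$ and $Y\sim p$. As $X_{-k}$ is independent of $(X_k,Y_k)$, formula \eqref{eq:gradV} gives
\[
\E[\nabla V_k(X_k)^\top(Y_k-X_k)]=\E[\nabla_kU(X)^\top(Y_k-X_k)].
\]
(Fubini's theorem applies because $\int\|\nabla_kU(z,\cdot)\|\,dq_{-k}$ is Lipschitz in $z$.) Summing \eqref{eq:factor} over $k$ and using \eqref{eq:convex}, we get
\[
\sum_k\big(H(q_k)-H(p_k)\big)\le\frac1t\sum_k\KL(q_k\|\hat q_k)+\E[U(Y)-U(X)]+\frac{t-\lambda^*}{2}\,\E\|Y-X\|_L^2+K\delta.
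\]
Here $\E\|Y-X\|_L^2\le W_{2,L}^2(q,p)+\delta\sum_kL_k$. Rearrange using \eqref{eq:split}, and let $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By \eqref{eq:drop}, $F(q^*)\le F(q^{(n)})\le F(q^{(0)})<\infty$. The iterates and $q^*$ have finite second moments, by Section~\ref{sec:background} in case (a) and by Proposition~\ref{prop:R} in case (b). Let $u_n=\mathbb E[F(q^{(n)})]-F(q^*)$. By \eqref{eq:drop}, one step from $q$ lowers $F$ by $\frac1K\sum_k\KL(q_k\|\hat q_k)$ on average. So Lemma~\ref{lm:sum} with $q=q^{(n)}$ and $p=q^*$ gives
\begin{equation}\label{eq:recursion}
u_{n+1}\le\Big(1-\frac tK\Big)u_n+\frac{t(t-\lambda^*)}{2K}\,\mathbb E[W_{2,L}^2(q^{(n)},q^*)].
\end{equation}

\emph{Part (a).} Take $t=\lambda^*$ and iterate.

\emph{Part (b).} Proposition~\ref{prop:R} gives $R<\infty$. Let $t_n=2K/(n+2K)$. The claim is that $u_n\le t_nR^2$, and it holds for $n=0$. If it holds for $n$, then \eqref{eq:recursion} with $t=t_n$ gives
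\[
u_{n+1}\le\Big(1-\frac{t_n}{K}\Big)t_nR^2+\frac{t_n^2R^2}{2K}=\Big(1-\frac1{n+2K}\Big)t_nR^2\le t_{n+1}R^2.\qedhere
\]
\end{proof}

\appendix
\section{Finiteness of the radius in the convex case}

Moment bounds along the iterates are proved in \cite{AL26} and \cite[Appendix A]{LZ24}. The latter are polynomial in $F(q^{(0)})$. The theorem only asserts that $R$ is finite, and for this a cruder pointwise bound is enough. Let $\pi_k$ be the $k$-th marginal density of $\pi$.

\begin{proposition}\label{prop:R}
Under Assumption~\ref{ass}, if $q\in\sP^{\otimes K}(\sX)$ and $F(q)<\infty$, then $\hat q_k\le e^{F(q)}\pi_k$. Consequently, if $q^{(0)}$ has finite second moments, those of $q^*$ and of all the iterates are bounded by a deterministic constant, and $R<\infty$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:jensen} with $\rho=q_{-k}$ and with $\rho=q_k$:
\[
-\log\pi_k(z)\le H(q_{-k})+V_k(z),\qquad-\log Z_k\le H(q_k)+\int U\,dq.
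\]
The sum of these inequalities is $\log\hat q_k(z)\le F(q)+\log\pi_k(z)$. Thus $q_k^{(n)}$ is either equal to $q_k^{(0)}$ or at most $e^{F(q^{(0)})}\pi_k$. The last bound also holds for $q_k^*$, which equals its own update by \eqref{eq:drop} and minimality. To conclude, note that $\pi$ has finite second moments, and that $W_{2,L}^2(q,p)\le2\int\|x\|_L^2\,d(q+p)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGS08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AL26} M.~Arnese and D.~Lacker, \emph{Convergence of coordinate ascent variational inference for log-concave measures via optimal transport}, Ann. Appl. Probab., 36 (2026), pp.~2529--2558.

\bibitem{ALZ24} F.~Ascolani, H.~Lavenant, and G.~Zanella, \emph{Entropy contraction of the Gibbs sampler under log-concavity}, arXiv:2410.00858, 2024.

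\bibitem{B97} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997, pp.~1--58.

\bibitem{B13} R.~J. Berman, \emph{Statistical mechanics of permanents, real Monge--Amp\`ere equations and optimal transport}, preprint, 2013.

\bibitem{BPY25} A.~Bhattacharya, D.~Pati, and Y.~Yang, \emph{On the convergence of coordinate ascent variational inference}, Ann. Statist., 53 (2025), pp.~929--962.

\bibitem{BKM17} D.~M. Blei, A.~Kucukelbir, and J.~D. McAuliffe, \emph{Variational inference: a review for statisticians}, J. Amer. Statist. Assoc., 112 (2017), pp.~859--877.

\bibitem{BL00} S.~G. Bobkov and M.~Ledoux, \emph{From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities}, Geom. Funct. Anal., 10 (2000), pp.~1028--1052.

\bibitem{BL76} H.~J. Brascamp and E.~H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal., 22 (1976), pp.~366--389.

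\bibitem{BGVV14} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, American Mathematical Society, 2014.

\bibitem{B91} Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math., 44 (1991), pp.~375--417.

\bibitem{CCP26} R.~Caprio, A.~Corenflos, and S.~Power, \emph{Wasserstein contraction of coordinate ascent variational inference}, arXiv:2605.30253, 2026.

\bibitem{G09} N.~Gozlan, \emph{A characterization of dimension free concentration in terms of transportation inequalities}, Ann. Probab., 37 (2009), pp.~2480--2498.

\bibitem{J13} M.~Jaggi, \emph{Revisiting Frank--Wolfe: projection-free sparse convex optimization}, in Proceedings of ICML, 2013, pp.~427--435.

\bibitem{KNS16} H.~Karimi, J.~Nutini, and M.~Schmidt, \emph{Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition}, in Proceedings of ECML PKDD, 2016, pp.~795--811.

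\bibitem{LZ24} H.~Lavenant and G.~Zanella, \emph{Convergence rate of random scan Coordinate Ascent Variational Inference under log-concavity}, SIAM J. Optim., 34 (2024); arXiv:2406.07292.

\bibitem{M91} B.~Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal., 1 (1991), pp.~188--197.

\bibitem{M97} R.~J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math., 128 (1997), pp.~153--179.

\bibitem{P26} S.~Power, \emph{Non-uniform random scans in Gibbs sampling and CAVI}, arXiv:2609.00408, 2026.

\bibitem{P73} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged), 34 (1973), pp.~335--343.

\bibitem{RT14} P.~Richt\'arik and M.~Tak\'a\v{c}, \emph{Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function}, Math. Program., 144 (2014), pp.~1--38.

\end{thebibliography}

\end{document}
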